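# The Optimal Trade-off Between Loss and Constraint Generalization for Arbitrary Data-Dependent Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

Cotter et al. (2018a) use two datasets to make $m$ data-dependent constraints generalize at rate about $\sqrt{m/n}$, whatever the complexity of the model. To guarantee that the constraints are also nearly satisfied, they need a feasibility margin larger than the model's training generalization error. We remove the margin assumption and determine the best possible guarantee for arbitrary bounded objective, constraint and proxy losses. In the worst case, competing with $e^k$ models from $n$ examples is as hard as competing with one predictor that sees $k/n$ nats about the label. Our upper and lower bounds agree up to a factor $1+O(\varepsilon)$ in this amount of information, and up to shifts of order $\sqrt{\ln(mn/\delta)/(\varepsilon n)}$ in the loss values. These shifts do not depend on the model class. The result improves the margin requirement quadratically for exp-concave proxies, and eliminates it for constraints that do not involve the label.

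## 1 Introduction

A classifier trained under fairness, recall or churn constraints is judged on new examples, both for its loss and for its constraint violations. Suppose that we can tolerate a violation of only $\alpha$ at evaluation time. How much loss must we accept in return?

We study this question for the problem

$$\min_{\theta\in\Theta}\ \mathbb E_{z\sim\mathcal D}[\ell_0(z;\theta)]\qquad\text{s.t.}\qquad \mathbb E_{z\sim\mathcal D}[\ell_i(z;\theta)]\le 0\quad\forall i\in[m],$$

where the losses are bounded but need not be convex.

Let $G$ be the uniform generalization error of $\Theta$ on the training set, and let $\gamma$ be the margin by which the constraints can be satisfied. Ignoring logarithms and optimization error, Theorem 1 of Cotter et al. (2018a) gives violation $O(\sqrt{m/n})$ and suboptimality $O((G+\sqrt{m/n})/\gamma)$, provided that $G+\sqrt{m/n}\lesssim\gamma$. Model complexity thus returns through the proviso. The proviso fails for large models, and it always fails for exact parity constraints, whose margin is zero.

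Our approach is to compare the learning problem with a decision problem that has no dataset and no model class. Imagine a competitor who sees $\kappa$ nats of information about the label before predicting, and who achieves certain objective and constraint values. We ask what can be achieved by someone who knows the distribution but sees only the features. Call the worst-case answer $\Phi_\kappa$. We prove that $\Phi_\kappa$, with $\kappa\approx\ln|\Theta|/n$, also answers the learning problem. Theorem 1 attains it, and Theorem 3 shows that no algorithm does better.

The main difficulty is to keep the remaining error independent of $\Theta$ and logarithmic in $m$. Different combinations of the losses call for very different learning rates. The weights that should be placed on the proxy losses may also differ from those placed on the original losses. We obtain both from a separating hyperplane, and normalize it so that an $\varepsilon$ fraction of the information budget pays for enforcing the constraints.

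Section 3 defines $\Phi_\kappa$. Section 4 gives the algorithms and their guarantees, and Section 5 gives the lower bounds. Proofs are in the appendices.

## 2 Related Work

Our baseline is Theorem 1 of Cotter et al. (2018a), which builds on the proxy-Lagrangian game of Cotter et al. (2018b). We keep their division of work: one player learns from proxy losses, and the other enforces the original constraints. Analyses based on uniform convergence, such as those of Agarwal et al. (2018) and Chamon et al. (2023), give violations that grow with model complexity.

Woodworth et al. (2017) obtain violations independent of model complexity, without a margin, for equalized odds with a binary protected attribute. Post-processing methods cover broader families of classification constraints (Xian and Zhao, 2024; Chzhen et al., 2025), with risk bounds that depend on the quality of estimated conditional probabilities. Kalan et al. (2026) find minimax rates for classification with abstention under two error constraints. They restore feasibility by mixing with a safe classifier. Lam and Qian (2019) validate along a low-dimensional path of solutions. Our elementary Theorem 2 combines these last two ideas. We know of no earlier matching bounds for general constraint losses.

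The main theorem draws on several classical tools.

- The model player uses the aggregating algorithm of Vovk (1998), whose optimality proof also uses randomly generated experts. Juditsky et al. (2008) and Audibert (2009) developed statistical versions for a single loss, including fast rates for curved losses.
- Controlling a vector of losses through its scalarizations is the principle of Blackwell (1956). Haghtalab et al. (2023) use such game dynamics for multi-objective learning.
- The value of a limited amount of information was studied by Stratonovich (1965). Xu and Raginsky (2022) bound unconstrained Bayesian excess risk by conditional mutual information.

Our contribution is the two-sided characterization for constrained problems, with a remainder that is free of model complexity.

## 3 Background & Definitions

An example is a pair $z=(x,y)\in\mathcal X\times\mathcal Y$. The features $x$ are available at prediction time, and the label $y$ contains everything else. A model $\theta$ makes a prediction $h_\theta(x)$ in a set $\mathcal A$. We are given losses and proxy losses

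$$\ell=(\ell_0,\dots,\ell_m),\quad \tilde\ell=(\tilde\ell_0,\dots,\tilde\ell_m):\ \mathcal X\times\mathcal Y\times\mathcal A\to[-1,1]^{m+1},$$

with $\tilde\ell_0=\ell_0$ and $\tilde\ell_i\ge\ell_i$. The choice $\tilde\ell=\ell$ is allowed. We write $\ell(z;\theta)=\ell(z,h_\theta(x))$. Vector inequalities are coordinatewise, and $\max_i$ ranges over the constraints $i\in[m]$.

To avoid questions of measurability, we take $\mathcal X$ and $\mathcal Y$ countable. For Theorem 1 we assume that at least one of $\mathcal Y$ and $\mathcal A$ is finite. No bound depends on the sizes of these sets.

A *stochastic model* $\pi$ maps each $x$ to a finitely supported distribution on $\mathcal A$. Its expected loss vector on $z$ is $\ell(z;\pi)$, and

$$L(\pi)=\mathbb E_{z\sim\mathcal D}\,\ell(z;\pi),\qquad \tilde L(\pi)=\mathbb E_{z\sim\mathcal D}\,\tilde\ell(z;\pi).$$

A *mixture* $Q$ is a stochastic model that draws $\theta$ from a finitely supported distribution and predicts $h_\theta(x)$. The abstract losses of Cotter et al. (2018a) correspond to $\mathcal A=\Theta$, $h_\theta\equiv\theta$ and constant $x$. In that case every stochastic model is a mixture.

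Let $\mathrm{OPT}$ be the infimum of $L_0(Q)$ over mixtures with $\max_i\tilde L_i(Q)\le0$. When we use $\mathrm{OPT}$, we assume that such a mixture exists. The problem has *margin* $\gamma$ if some mixture $Q'$ has $\max_i\tilde L_i(Q')\le-\gamma$. Cotter et al. state their margin condition for the original constraints but use it for the proxies, and we follow their proof.

### 3.1 Informed and Blind Predictors

**Definition 1.** A *scenario* $P$ is a finitely supported law of $(W,X,Y,A)\in\mathbb N\times\mathcal X\times\mathcal Y\times\mathcal A$. Its *context* is $C=(W,X)$. Its *information* is the conditional mutual information $\mathcal I(P)=I(Y;A\mid C)$, in nats. A *blind predictor* is a finitely supported random prediction $B\in\mathcal A$ that is conditionally independent of $(Y,A)$ given $C$.

Here $A$ is the informed competitor's prediction, and $W$ stands for features that the losses ignore. We abbreviate $\mathbb E\,\ell(X,Y,B)$ to $\mathbb E\,\ell(B)$, and similarly for $A$.

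**Definition 2.** The *trade-off function* of the losses is

$$\Phi_\kappa(\omega,v,\alpha)=\sup_{\substack{P:\ \mathcal I(P)\le\kappa,\ \mathbb E\ell_0(A)\le\omega,\\ \max_i\mathbb E\tilde\ell_i(A)\le v}}\ \ \inf_{\substack{B\text{ blind}:\\ \max_i\mathbb E\ell_i(B)\le\alpha}}\mathbb E\,\ell_0(B),$$

where $\inf\emptyset=+\infty$ and $\sup\emptyset=-\infty$.

This function is nondecreasing in $\kappa$, $\omega$ and $v$. It does not depend on $\mathcal D$, on the models $h_\theta$, or on $n$.

## 4 Algorithms

We first give an algorithm that attains $\Phi_\kappa$. Its guarantee is statistical, and we make no claim of computational efficiency. We then show what can be done with only the optimization oracle of Cotter et al. (2018a).

### 4.1 Aggregation-based Algorithm

Let $\ln|\Theta|\le k$, where $k\ge1$. Infinite classes are treated in Appendix B. Fix $\varepsilon,\delta\in(0,1]$. We have independent i.i.d. datasets $S^{(\mathrm{train})}=(z_1,\dots,z_n)$ and $S^{(\mathrm{val})}$, with $|S^{(\mathrm{val})}|\ge\varepsilon n$. Set

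$$\kappa=\frac{(1+\varepsilon)k}{n},\qquad \Lambda=\ln\frac{27n(m+1)}{\delta},\qquad \xi=2\sqrt{\frac{\Lambda}{\varepsilon n}},\qquad \eta=\frac{\xi^2}{\kappa}.$$

We assume $\xi\le1$. Note that $\xi$ does not depend on $k$.

The inner routine takes a guess $\tau$ of the proxy losses that some mixture achieves, and a target $u$ for the original losses. Its steps (a) and (b) use Lemmas 3 and 4 of Appendix C.

**Algorithm 1:** $\mathrm{Play}(\tau,u)$.

1. Let $w_1$ be uniform on $\Theta$, and let $\lambda_1$ be uniform on $\{0,\dots,m\}$.
2. For $t=1,\dots,n$:
   - (a) Obtain a scale $s_t\ge0$ and proxy weights $\mu_t\in\mathbb R_+^{m+1}$ from $\lambda_t$ by Lemma 3.
   - (b) For each $x$, obtain $\pi_t(x)$ by applying Lemma 4 to the law of $h_\theta(x)$ under $\theta\sim w_t$.
   - (c) Set $w_{t+1}(\theta)\propto w_t(\theta)\exp(-\mu_t\cdot\tilde\ell(z_t;\theta))$.
   - (d) Set $\lambda_{t+1,i}\propto\lambda_{t,i}\exp\big(\eta s_t(\ell_i(z_t;\pi_t)-u_i)\big)$.
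3. Return $\sum_ts_t\pi_t/\sum_ts_t$, or any model if the denominator is zero.

**Algorithm 2:** $\mathrm{Select}(\alpha)$.

1. For all multiples $\omega,v$ of $\xi$ in $[-1,1+3\xi]$ for which $\Phi_\kappa(\omega,v,\alpha)$ is finite, form a candidate by running Play with
$$\tau=(\omega,v,\dots,v),\qquad u=(\Phi_\kappa(\omega,v,\alpha),\alpha,\dots,\alpha).\tag{1}$$
2. Discard each candidate that has a constraint value above $\alpha+6\xi$ on $S^{(\mathrm{val})}$.
3. Return the remaining candidate with the smallest validation objective. If none remains, report failure.

**Theorem 1.** *For any $\alpha\in[-1,1]$, the following hold with probability at least $1-\delta$.*

**Optimality and Feasibility:** *Let*

$$U=\inf_{\text{mixtures }Q}\ \Phi_\kappa\Big(L_0(Q)+3\xi,\ \max_i\tilde L_i(Q)+3\xi,\ \alpha\Big).$$

*If $U<\infty$, then Algorithm 2 returns a model $\hat\pi$ with*

$$L_0(\hat\pi)\le U+7\xi,\qquad \max_iL_i(\hat\pi)\le\alpha+7\xi.$$

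**Generalization:** *For every candidate, the validation averages of $\ell_0,\dots,\ell_m$ are within $\xi$ of their expectations.*

*Proof.* In Appendix C.1.

To apply the theorem, it suffices to show how a blind predictor can imitate an informed one. Call $(\beta_0,\beta)\ge0$ a *price* if every scenario with $\mathcal I(P)\le\kappa$ has a blind predictor with

$$\mathbb E\ell_0(B)\le\mathbb E\ell_0(A)+\beta_0,\qquad \mathbb E\ell_i(B)\le\mathbb E\tilde\ell_i(A)+\beta\quad\forall i\in[m].$$

The constraints are *label-free* if $\ell_1,\dots,\ell_m$ do not depend on $y$. For $c\in(0,1]$, the proxies are *$c$-exp-concave* if $\mathcal A$ is convex and $a\mapsto\exp(-c\tilde\ell_i(z,a))$ is concave for all $z$ and all $i\in[m]$.

**Lemma 1.** *The following pairs are prices.*

- *(a) For any losses: $(\sqrt{2\kappa},\sqrt{2\kappa})$.*
- *(b) For label-free constraints: $(\sqrt{2\kappa},0)$.*
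- *(c) For $c$-exp-concave proxies and an objective convex in $a$: $(\sqrt{2\kappa},\kappa/c)$.*
- *(d) For $c$-exp-concave proxies and any objective: $(\sqrt{2\kappa}+2q,\ 55\kappa/(cq))$, for each $q\in(0,1]$.*

**Corollary 1.** *Let $(\beta_0,\beta)$ be a price with $\beta+10\xi\le1$. Each of the following holds with probability at least $1-\delta$.*

**Without a Margin:** *With $\alpha=\beta+3\xi$,*

$$L_0(\hat\pi)\le\mathrm{OPT}+\beta_0+10\xi,\qquad\max_iL_i(\hat\pi)\le\beta+10\xi.$$

**With a Margin:** *With $\alpha=-7\xi$, if the problem has margin $\gamma\ge\beta+10\xi$, which need not be known, then*

$$L_0(\hat\pi)\le\mathrm{OPT}+\beta_0+10\xi+\frac{2(\beta+10\xi)}{\gamma},\qquad\max_iL_i(\hat\pi)\le0.$$

*Proofs.* In Appendix A.

**Table 1.** Comparison for $e^k$ models, with $\varepsilon=1$, so that $\xi\asymp\sqrt{\ln(mn/\delta)/n}$. Constants, including $c$, are omitted. The first row also omits logarithms and optimization error. The exp-concave rows assume an objective convex in the prediction.

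| Setting | Suboptimality | Infeasibility | Assuming |
|---|---|---|---|
| Cotter et al. (2018a) | $(\sqrt{k/n}+\sqrt{m/n})/\gamma$ | $\sqrt{m/n}$ | $\sqrt{k/n}+\sqrt{m/n}\lesssim\gamma$ |
| Any losses | $(\sqrt{k/n}+\xi)/\gamma$ | $0$ | $\sqrt{k/n}+\xi\lesssim\gamma$ |
| Exp-concave proxies | $\sqrt{k/n}+(k/n+\xi)/\gamma$ | $0$ | $k/n+\xi\lesssim\gamma$ |
| Exp-concave proxies | $\sqrt{k/n}+\xi$ | $k/n+\xi$ | no margin |
| Label-free constraints | $\sqrt{k/n}+\xi$ | $\xi$ | no margin |

No row requires convexity in $\theta$. The last four rows all come from Algorithm 2, and Theorem 1 also covers losses for which $\Phi_\kappa$ has no simple formula.

### 4.2 Oracle-based Algorithm

When the margin is large, the logarithmic dependence on $m$ is available in the computational setting of Cotter et al. (2018a). Let $\Theta$ be arbitrary. Let $G$ bound the difference between the training average and the expectation of $\tilde\ell_i(\cdot;\theta)$, for all $\theta$ and all $0\le i\le m$. Suppose that an oracle minimizes any convex combination of these training averages to within a known error $\rho$.

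We train two mixtures. The first, $Q_{\mathrm{opt}}$, approximately solves the training problem. The second, $Q_{\mathrm{safe}}$, approximately minimizes the largest training proxy constraint. Put $\xi'=\sqrt{2\ln(4m/\delta)/|S^{(\mathrm{val})}|}$. We return $(1-\zeta)Q_{\mathrm{opt}}+\zeta Q_{\mathrm{safe}}$ for the least $\zeta\in[0,1]$ that makes all validation constraint values at most $-\xi'$.

**Theorem 2.** *For $\epsilon_0\in(0,1]$, this procedure can be run with $O(\epsilon_0^{-2}\ln(m+1)\ln(2/\epsilon_0))$ oracle calls so that the following hold with probability at least $1-\delta$ over $S^{(\mathrm{val})}$.*

**Optimality and Feasibility:** *If the problem has margin $\gamma\ge\Delta:=\rho+2\epsilon_0+2G+2\xi'$, then the output satisfies every constraint exactly on $\mathcal D$, and its objective is at most $\mathrm{OPT}+4\Delta/\gamma$.*

**Generalization:** *For every $\zeta$, the validation constraint values are within $\xi'$ of their expectations.*

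*Proof.* In Appendix C.2.

## 5 Lower Bounds

The converse of Theorem 1 holds for every choice of losses. It applies to all learners, including randomized ones that output arbitrary stochastic models. The construction adds features that the losses ignore. This does not change $\Phi_\kappa$, because $W$ can absorb them.

**Theorem 3.** *Fix any losses, and let $\kappa>0$, $\varepsilon\in(0,1]$ and integers $n,N\ge1$ satisfy*

$$\ln N\ge(1+\varepsilon+n^{-1/2})\,n\kappa+\ln\frac{81(m+1)n}{\varepsilon}.\tag{2}$$

*For every real $u_0<\Phi_\kappa(\omega,v,\alpha)$, there are a class of $N$ models and $N$ distributions with the following properties.*

- *Under each distribution, some model has $L_0\le\omega$ and $\max_i\tilde L_i\le v$.*
- *For every learner using $n$ examples in total, under one of the distributions, its output $\pi$ satisfies*
$$L_0(\pi)>u_0-\frac3{\sqrt n}\qquad\text{or}\qquad\max_iL_i(\pi)>\alpha-\frac3{\sqrt n}$$
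*with probability at least $\varepsilon/4$.*

*Proof.* In Appendix C.3.

Put $k=\ln N$. Once $n\ge\varepsilon^{-2}$ and $k\ge\varepsilon^{-1}\ln(2mn/\varepsilon)$, condition (2) permits $\kappa=(1-O(\varepsilon))k/n$. This remains true when the learner also receives $\lceil\varepsilon n\rceil$ validation examples. Theorems 1 and 3 therefore match up to a factor $1+O(\varepsilon)$ in $\kappa$, and up to $O(\xi)$ in the other three arguments and the value. The optimality is over classes of a given size. A particular class may be easier.

**The margin condition must depend on the losses.** Let $r,\gamma\in(0,1/2]$, $\mathcal Y=\{\pm1\}$ and $\mathcal A=\{-1,0,1\}$. Take $\ell_0=1-|a|$. Let $\ell_1=\tilde\ell_1$ equal $(r-ya)/2$ when $a\ne0$, and $-\gamma$ when $a=0$.

Uniform signs $Y,A$ with $\mathbb E[YA]=r$ have information at most $r^2$, and both expected losses are zero. A blind predictor with $\Pr(B=0)=q$ has objective $q$ and constraint value $(1-q)r/2-q\gamma$. Hence

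$$\Phi_{r^2}(0,0,r/4)\ge\frac{r}{2r+4\gamma}.$$

Apply Theorem 3 with $r\asymp\sqrt{k/n}$, and add the constant model $0$, which has margin $\gamma$. Any learner with violation much smaller than $\sqrt{k/n}$ then has suboptimality $\Omega(\min\{1,\sqrt{k/n}/\gamma\})$. So the dependence on $\gamma$ in Cotter et al. (2018a) cannot be improved for all losses at once.

Now copy $y$ into the features, and let the models ignore it. The constraint becomes label-free, while the losses of every mixture are unchanged. Thus no algorithm that outputs a mixture can achieve the last row of Table 1.

**The remainder is also needed.** The next result shows that the order of $\xi$ is correct when $m$ is large, even though the constraint price is $\beta=0$.

**Proposition 1.** *Let $n$ be sufficiently large and $n^2\le N\le e^n$. There is a family of feasible problems with $N+1$ label-free constraints such that every learner using $n$ examples has, on one of them, violation above $\frac1{32}\sqrt{\ln N/n}$ with probability at least $1/2$.*

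*Proof.* In Appendix C.3.

## Appendix A: Examples of Constraints

Coverage, churn and budget constraints are label-free. So is demographic parity for observed, possibly overlapping groups, when group probabilities are treated as known constants. The predictions may be classes, scores or rankings.

Exp-concave proxies are available for rate constraints, including those that involve the label. For scores $a$ in a bounded interval, write the constraint loss at each $z$ as a constant plus a nonnegative multiple of $\mathbf 1\{a>0\}$ or $\mathbf 1\{a\le0\}$. Replace the indicator by its logistic or squared-hinge upper bound, and rescale both losses to lie in $[-1,1]$.

**Proof of Lemma 1.** Let $\nu$ be the law of $A$ given $C$, and let $A'$ be a fresh draw from $\nu$. Then $A'$ is blind. The KL divergence of the law of $(C,Y,A)$ from that of $(C,Y,A')$ is $\mathcal I(P)$. By Pinsker's inequality, replacing $A$ by $A'$ changes each expected loss by at most $\sqrt{2\kappa}$. Together with $\ell\le\tilde\ell$, this proves (a). The pairs $(X,A)$ and $(X,A')$ have the same law, which proves (b).

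For the remaining cases, fix $i\in[m]$ and condition on $(C,Y)$. Put $f=\tilde\ell_i(X,Y,\cdot)$ and $F_s=-s^{-1}\ln\mathbb E_\nu e^{-sf}$. The Gibbs variational inequality gives $F_s\le\mathbb E_{\nu'}f+\mathrm{KL}(\nu'\|\nu)/s$ for every $\nu'$. Take $\nu'$ to be the law of $A$ given $(C,Y)$, and average:

$$\mathbb E F_s\le\mathbb E\tilde\ell_i(A)+\kappa/s.\tag{3}$$

The predictor $\bar A=\mathbb E[A\mid C]$ is blind, and exp-concavity gives $f(\bar A)\le F_c$. If $\ell_0$ is convex, then also $\mathbb E\ell_0(\bar A)\le\mathbb E\ell_0(A')$. This proves (c).

For (d), let $B$ equal $\bar A$ with probability $q$, and $A'$ otherwise. Its objective exceeds that of $A'$ by at most $2q$. Let $\psi(s)=s\,\mathbb E_\nu f+\ln\mathbb E_\nu e^{-sf}$ and $V=\mathrm{Var}_\nu f$. Then $\psi(0)=\psi'(0)=0$. For $s\in[0,1]$, $\psi''(s)$ is the variance of $f$ under a law whose density relative to $\nu$ lies in $[e^{-2},e^2]$. Hence $e^{-2}V\le\psi''(s)\le e^2V$.

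Taking $s=e^{-4}qc$ gives $\psi(s)/s\le e^2sV/2\le q\psi(c)/c$. Therefore

$$qf(\bar A)+(1-q)\mathbb E_\nu f\le\mathbb E_\nu f-q\psi(c)/c\le\mathbb E_\nu f-\psi(s)/s=F_s.$$

Now use (3) and $e^4<55$. ∎

**Proof of Corollary 1.** By the definition of a price, $\Phi_\kappa(\omega,v,\alpha)\le\omega+\beta_0$ whenever $v+\beta\le\alpha$. Let $Q^*$ be any mixture satisfying the proxy constraints. For the first claim, take $Q=Q^*$ in Theorem 1.

For the second, take $Q=(1-\zeta)Q^*+\zeta Q'$, where $Q'$ has margin $\gamma$ and $\zeta=(\beta+10\xi)/\gamma$. Then $\max_i\tilde L_i(Q)+3\xi+\beta\le-7\xi$ and $L_0(Q)\le L_0(Q^*)+2\zeta$. In both cases, take the infimum over $Q^*$. ∎

## Appendix B: Infinite Classes

Suppose that $\Theta$ has a subset of size at most $e^k$ that approximates every $\tilde\ell(\cdot;\theta)$ to within $\xi$ in the supremum norm. Running the algorithm on this subset gives Theorem 1 for $\Theta$, with $4\xi$ in place of $3\xi$. For $d$ parameters whose range and Lipschitz constant are polynomial in $n$, one may take $k=O(d\ln(dn))$.

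VC classes are covered too. We use the expert construction of Ben-David et al. (2009), which Wu et al. (2023) adapted to i.i.d. features.

**Proposition 2.** *Let $\mathcal A=\{0,1\}$, and let $\{h_\theta\}$ have VC dimension $d\ge1$. A version of Algorithm 2 satisfies Theorem 1 with probability at least $1-2\delta$ and with $k=O((d\ln n+\ln(m/\delta))\ln^2n)$.*

*Proof.* Fix a deterministic rule $F$ that maps a labeled sequence to a consistent model whenever one exists, and to any model otherwise. For each $E\subseteq[n]$ with $|E|\le M$, define an expert as follows. In round $t$, it applies $F$ to $x_1,\dots,x_{t-1}$, labeled with its own earlier predictions. It uses the resulting classifier if $t\notin E$, and its negation if $t\in E$. Run Algorithm 1 with these at most $(n+1)^M$ experts in place of $\Theta$. Each $\pi_t$ still depends only on earlier examples.

Suppose that $F$, fed the labels $h_\theta(x_t)$ one at a time, makes at most $M$ mistakes. Then the expert whose set $E$ consists of those rounds reproduces $h_\theta(x_t)$ in every round. So inequality (6) below holds for $\theta$. This inequality is the only use of the finiteness of $\Theta$.

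The proof of Theorem 1 needs (6) for at most $9n$ fixed mixtures. By Carathéodory's theorem, each can be chosen with at most $m+2$ atoms. Fix one atom $\theta$, and put $\delta'=\delta/(18n(m+2))$.

A model consistent with $t$ examples labeled by $h_\theta$ has error $O((d\ln(2t)+\ln(2/\delta''))/t)$ with probability $1-\delta''$ (Blumer et al., 1989). Take $\delta''=\delta'/n$. With probability $1-\delta'$, the conditional mistake probabilities $p_t$ then satisfy

$$\sum_tp_t=O\big((d\ln n+\ln(n/\delta'))\ln n\big).$$

If $b_t$ indicates a mistake, then $\exp(\sum_{t\le T}(b_t-(e-1)p_t))$ is a supermartingale in $T$. So $\sum_tb_t\le(e-1)\sum_tp_t+\ln(1/\delta')$ with probability $1-\delta'$. A union bound over the atoms shows that $M=O((d\ln n+\ln(m/\delta))\ln n)$ suffices, except with probability $\delta$. ∎

## Appendix C: Proofs

We use two standard facts.

- **Hoeffding's lemma.** If $V$ lies in an interval of length $r$, then $\ln\mathbb Ee^{V-\mathbb EV}\le r^2/8$.
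- **The minimax theorem.** A zero-sum game with bounded payoff, in which one player has finitely many actions, has a value in finitely supported mixed strategies.

We also need the usual bound for exponential weights.

**Lemma 2.** *Let $g_t\in[-2,2]^{m+1}$, $s_t\ge0$ and $\eta>0$. Let $\lambda_1$ be uniform, and let $\lambda_{t+1,i}\propto\lambda_{t,i}e^{\eta s_tg_{t,i}}$. Then, for every $i$,*

$$\sum_ts_tg_{t,i}\le\sum_ts_t\,\lambda_t\cdot g_t+\frac{\ln(m+1)}\eta+2\eta\sum_ts_t^2.$$

*Proof.* The potential $\ln\sum_j\exp(\eta\sum_{t\le T}s_tg_{t,j})$ starts at $\ln(m+1)$. By Hoeffding's lemma, it grows by at most $\eta s_t\lambda_t\cdot g_t+2\eta^2s_t^2$ in round $t$. Its final value is at least $\eta\sum_ts_tg_{t,i}$. ∎

### C.1 Algorithms 1 and 2

Fix $\tau$ and $u$ as in (1). Since $\Phi_\kappa(\omega,v,\alpha)$ is finite, $u\in[-1,1]^{m+1}$. For a probability vector $\lambda$, define

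$$\varphi_\lambda(P)=\inf_{B\text{ blind}}\lambda\cdot\mathbb E\ell(B).$$

The first lemma turns the definition of $\Phi_\kappa$ into a linear inequality with bounded coefficients.

**Lemma 3.** *For every $\lambda$, there are $s\ge0$ and $\mu\in\mathbb R^{m+1}_+$ with $s+\|\mu\|_1\le\kappa/\xi$ such that every scenario $P$ satisfies*

$$s\big(\varphi_\lambda(P)-\lambda\cdot u-\xi\big)\le\mu\cdot\big(\mathbb E\tilde\ell(A)-\tau+\xi\mathbf 1\big)+\mathcal I(P)-\kappa.\tag{4}$$

*Proof.* Let $\mathcal S\subset\mathbb R^{m+3}$ be the set of triples $(\varphi_\lambda(P),\mathbb E\tilde\ell(A),\mathcal I(P))$. Given two scenarios, we can choose between them with a biased coin and record the outcome in $W$. All three entries then average, so $\mathcal S$ is convex.

If $\mathbb E\tilde\ell(A)\le\tau$ and $\mathcal I(P)\le\kappa$, then Definition 2 gives $\varphi_\lambda(P)\le\lambda\cdot u$. Thus $\mathcal S$ is disjoint from the open orthant

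$$\{(f,g,j):\ f>\lambda\cdot u,\ g<\tau,\ j<\kappa\}.$$

Separate the two sets by a hyperplane. The separating functional is bounded below on the orthant, which fixes the signs of its coefficients. We obtain a nonzero $(s',\mu',b')\ge0$ such that, for all $P$,

$$s'(\varphi_\lambda(P)-\lambda\cdot u)-\mu'\cdot(\mathbb E\tilde\ell(A)-\tau)\le b'(\mathcal I(P)-\kappa).$$

Put $b=b'+(s'+\|\mu'\|_1)\xi/\kappa$, which is positive. Since $\mathcal I(P)\ge0$,

$$b'(\mathcal I(P)-\kappa)\le b(\mathcal I(P)-\kappa)+(s'+\|\mu'\|_1)\xi.$$

Both claims follow with $s=s'/b$ and $\mu=\mu'/b$. ∎

The next lemma converts (4) into a prediction that works for every label.

**Lemma 4.** *Let $\lambda,s,\mu$ be as in Lemma 3. For every $x$ and every finitely supported law $\nu$ on $\mathcal A$, there is a finitely supported law $\pi$ on $\mathcal A$ such that, for all $y$,*

$$s\big(\mathbb E_{a\sim\pi}\,\lambda\cdot\ell(x,y,a)-\lambda\cdot u-2\xi\big)\le f(y)-\kappa,\tag{5}$$

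*where $f(y)=-\ln\mathbb E_{a\sim\nu}\exp\big(-\mu\cdot(\tilde\ell(x,y,a)-\tau+\xi\mathbf 1)\big)$.*

*Proof.* Let $q$ be a finitely supported law on $\mathcal Y$. Consider the scenario with constant $W$, with $X=x$ and $Y\sim q$, and in which $A$ has conditional law

$$\nu_y(a)\propto\nu(a)e^{-\mu\cdot\tilde\ell(x,y,a)}.$$

Direct substitution gives

$$\mu\cdot(\mathbb E\tilde\ell(A)-\tau+\xi\mathbf 1)+\mathbb E_{y\sim q}\mathrm{KL}(\nu_y\|\nu)=\mathbb E_qf.$$

The averaged divergence equals $\mathcal I(P)+\mathrm{KL}(P_A\|\nu)$, where $P_A$ is the marginal law of $A$. It is therefore at least $\mathcal I(P)$, and (4) yields

$$s\big(\inf_a\mathbb E_{y\sim q}\,\lambda\cdot\ell(x,y,a)-\lambda\cdot u-\xi\big)-\mathbb E_qf\le-\kappa.$$

If $s=0$, point masses $q$ give (5) for any $\pi$. If $s>0$, the minimax theorem shows that the game with payoff $s(\lambda\cdot\ell(x,y,a)-\lambda\cdot u-\xi)-f(y)$ has value at most $-\kappa$. Choose a strategy $\pi$ for the minimizer that comes within $s\xi$ of the value. ∎

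**Lemma 5.** *Suppose that a fixed mixture $Q$ has $\tilde L(Q)\le\tau-2\xi\mathbf 1$. With probability at least $1-(m+1)e^{-\Lambda}$, Algorithm 1 returns a model $\bar\pi$ with $L(\bar\pi)\le u+5\xi\mathbf 1$.*

*Proof.* Write $g_t=\ell(z_t;\pi_t)-u$ and $R_t=s_t+\|\mu_t\|_1$. Lemma 3 and the choice of $\eta$ give $\eta R_t\le\xi$.

**The model player.** Sum (5) over the training examples. By the update of $w_t$, the terms $f(y_t)$ telescope to

$$-\ln\Big(\frac1{|\Theta|}\sum_\theta\exp\Big(-\sum_t\mu_t\cdot(\tilde\ell(z_t;\theta)-\tau+\xi\mathbf 1)\Big)\Big).$$

Keep a single term of the sum over $\theta$, and use $k-n\kappa=-\varepsilon k$. For every $\theta$, we get

$$\sum_ts_t(\lambda_t\cdot g_t-2\xi)\le\sum_t\mu_t\cdot(\tilde\ell(z_t;\theta)-\tau+\xi\mathbf 1)-\varepsilon k.\tag{6}$$

By averaging, (6) also holds with $Q$ in place of $\theta$.

**The constraint player.** For each $0\le i\le m$, Lemma 2 and $\ln(m+1)<\Lambda$ give

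$$\sum_ts_tg_{t,i}<\sum_ts_t\lambda_t\cdot g_t+\frac\Lambda\eta+2\xi\sum_ts_t.\tag{7}$$

**Passing to expectations.** Define

$$D_{t,i}=s_t\big(L_i(\pi_t)-\ell_i(z_t;\pi_t)\big)+\mu_t\cdot\big(\tilde\ell(z_t;Q)-\tilde L(Q)\big).$$

The quantities $s_t,\mu_t,\pi_t$ are determined by $z_1,\dots,z_{t-1}$. Given those examples, $D_{t,i}$ has mean zero and lies in an interval of length $2R_t$. Applying Hoeffding's lemma in each round gives

$$\mathbb E\exp\Big(\sum_t\big(\eta D_{t,i}-\eta^2R_t^2/2\big)\Big)\le1.$$

By Markov's inequality and a union bound, with probability at least $1-(m+1)e^{-\Lambda}$, every $i$ satisfies

$$\sum_tD_{t,i}\le\frac\Lambda\eta+\frac\xi2\sum_tR_t.\tag{8}$$

**Combining the bounds.** Adding (6) for $Q$, (7) and (8) gives

$$\sum_ts_t\Big(L_i(\pi_t)-u_i-\tfrac92\xi\Big)<\sum_t\mu_t\cdot\Big(\tilde L(Q)-\tau+\tfrac32\xi\mathbf 1\Big)+\frac{2\Lambda}\eta-\varepsilon k.$$

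The sum on the right is nonpositive by assumption. Also,

$$\frac{2\Lambda}{\eta}=\frac{2\Lambda\kappa}{\xi^2}=\frac{(1+\varepsilon)\varepsilon k}{2}\le\varepsilon k.$$

The left side is thus strictly negative. In particular $\sum_ts_t>0$, and dividing by this sum proves the claim. ∎

**Proof of Theorem 1.** The grid has at most $2/\xi+4\le6/\xi$ points, so there are at most $36/\xi^2\le9n$ candidates. They are independent of $S^{(\mathrm{val})}$. By Hoeffding's inequality, each validation average deviates by more than $\xi$ with probability at most $2e^{-\varepsilon n\xi^2/2}\le2e^{-\Lambda}$.

For each pair $(\omega,v)$ used by the algorithm, fix one mixture satisfying the hypothesis of Lemma 5, if there is one. The validation bounds and all these applications of Lemma 5 hold together, except with probability at most $27n(m+1)e^{-\Lambda}=\delta$. Work on this event. The generalization claim holds on it.

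Let $Q$ be any mixture for which the expression defining $U$ is less than $+\infty$, and call its value $U_Q$. Round $L_0(Q)+2\xi$ and $\max_i\tilde L_i(Q)+2\xi$ up to grid points $\omega$ and $v$. By monotonicity, $\Phi_\kappa(\omega,v,\alpha)\le U_Q$.

We check that this value is not $-\infty$. The mean of a bounded random vector lies in the convex hull of its values. So some finitely supported law of $(\theta,x,y)$ has expected proxy losses $\tilde L(Q)$. Let $W$ index $\theta$, and let $A=h_\theta(X)$. This scenario has zero information and is admissible in Definition 2.

The pair $(\omega,v)$ therefore produces a candidate, and Lemma 5 applies to it. Its objective is at most $U_Q+5\xi$, and its constraint values are at most $\alpha+5\xi$. It survives step 2, with validation objective at most $U_Q+6\xi$. Hence the selected model has objective at most $U_Q+7\xi$ and constraint values at most $\alpha+7\xi$. Take the infimum over $Q$. ∎

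### C.2 The Oracle-based Algorithm

**Proof of Theorem 2.** Both mixtures will depend only on the training set. The generalization claim follows from Hoeffding's inequality for their $2m$ constraint values, and from linearity in $\zeta$.

Now suppose $\Delta\le\gamma$, and write $\hat L$ for the training average of $\tilde\ell$. Let $Q^*$ satisfy the proxy constraints, and let $Q'$ have margin $\gamma$. The mixture $Q^\circ=(1-G/\gamma)Q^*+(G/\gamma)Q'$ has

$$\max_i\hat L_i(Q^\circ)\le0,\qquad\hat L_0(Q^\circ)\le L_0(Q^*)+G+2G/\gamma.$$

**Training.** Given a level $\omega\in[-1,1]$, run exponential weights on the coordinates of $(\hat L_0-\omega,\hat L_1,\dots,\hat L_m)$, with the oracle responding in each round. By Lemma 2 with $s_t=1$ and the best step size, $\lceil8\ln(m+1)/\epsilon_0^2\rceil$ rounds give average regret at most $\epsilon_0$. Accept $\omega$ if the uniform mixture of the responses has every coordinate at most $\rho+\epsilon_0$.

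If $\omega\ge\hat L_0(Q^\circ)$, each round's weighted payoff is at most $\rho$, so $\omega$ is accepted. Bisection therefore finds an accepted level at most $\hat L_0(Q^\circ)+\epsilon_0$. Let $Q_{\mathrm{opt}}$ be its mixture. Since $\gamma\le1$,

$$L_0(Q_{\mathrm{opt}})\le L_0(Q^*)+2\Delta/\gamma,\qquad\max_iL_i(Q_{\mathrm{opt}})\le\rho+\epsilon_0+G.$$

One more run, on the constraint coordinates alone, gives $Q_{\mathrm{safe}}$ with $\max_iL_i(Q_{\mathrm{safe}})\le-\gamma+\rho+\epsilon_0+2G$.

**Validation.** The validation constraint values of the two mixtures are at most $\Delta-\xi'$ and $\Delta-\gamma-\xi'$, respectively. So $\zeta=\Delta/\gamma$ passes the test, and the chosen $\zeta$ is no larger. The output is feasible by the generalization claim. Its objective is at most $L_0(Q_{\mathrm{opt}})+2\zeta\le L_0(Q^*)+4\Delta/\gamma$. Take the infimum over $Q^*$. ∎

### C.3 Lower Bounds

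Both proofs show that a successful learner would identify the true distribution up to a short list. The following standard form of Fano's argument rules this out.

**Lemma 6.** *Suppose that $\mathrm{KL}(\mathcal D_\theta\|\mathcal D_0)\le\kappa$ for all $\theta\in[N]$. Draw $\theta$ uniformly, and then draw $n$ examples from $\mathcal D_\theta$. For every $T>0$, a list of at most $M$ indices, computed from the examples and independent randomness, contains $\theta$ with probability at most*

$$\frac{n\kappa+1}{T}+\frac{Me^T}{N}.$$

*Proof.* Let $\iota=\ln(d\mathcal D_\theta^n/d\mathcal D_0^n)$. Its negative part satisfies $\mathbb E_\theta\iota_-=\mathbb E_0[e^\iota\iota_-]\le1$. Hence $\mathbb E_\theta\iota_+\le n\kappa+1$, and $\Pr_\theta(\iota>T)\le(n\kappa+1)/T$. Also,

$$\Pr\nolimits_\theta(\theta\text{ is listed},\ \iota\le T)\le e^T\Pr\nolimits_0(\theta\text{ is listed}).$$

Average over $\theta$. ∎

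**Proof of Theorem 3.** Choose a scenario $P$, admissible in Definition 2, whose inner infimum exceeds $u_0$.

**Construction.** The features are $(C,A^1,\dots,A^N)$, and model $\theta$ predicts $A^\theta$. Under the reference law $\mathcal D_0$, draw $(C,Y)$ from $P$, and then draw the $A^\theta$ independently from $P(A\mid C)$. Let $\mathcal D_\theta$ have density

$$R_\theta=\frac{P(A^\theta\mid C,Y)}{P(A^\theta\mid C)}$$

relative to $\mathcal D_0$. Under $\mathcal D_\theta$, the triple $(C,Y,A^\theta)$ has law $P$. So model $\theta$ has the required losses, and $\mathrm{KL}(\mathcal D_\theta\|\mathcal D_0)=\mathcal I(P)\le\kappa$.

**A fixed model is nearly blind under most $\mathcal D_\theta$.** Fix a stochastic model $\pi$, and put $f_i=\ell_i(\cdot;\pi)$. Set $K=\exp(1+\kappa\sqrt n)$. Since $r\ln r-r+1\ge0$ for all $r\ge0$,

$$\kappa\ge\mathbb E_0[R_\theta\ln R_\theta-R_\theta+1]\ge(\ln K-1)\,\mathbb E_0[R_\theta\mathbf 1\{R_\theta>K\}].$$

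The last expectation is therefore at most $1/\sqrt n$. Define

$$R'_\theta=R_\theta\mathbf 1\{R_\theta\le K\},\qquad Z_\theta=R'_\theta-\mathbb E_0[R'_\theta\mid C,Y].$$

Because $\mathbb E_0[R_\theta\mid C,Y]=1$, we have $\mathbb E_0|R_\theta-1-Z_\theta|\le2/\sqrt n$. Consequently,

$$|\mathbb E_\theta f_i-\mathbb E_0f_i|\le|\mathbb E_0[f_iZ_\theta]|+2/\sqrt n.\tag{9}$$

Under $\mathcal D_0$, the $Z_\theta$ are conditionally independent and centered given $(C,Y)$. They are thus orthogonal, and $\mathbb E_0Z_\theta^2\le\mathbb E_0(R'_\theta)^2\le K$. Bessel's inequality gives $\sum_\theta(\mathbb E_0[f_iZ_\theta])^2\le K$.

List every $\theta$ for which $|\mathbb E_0[f_iZ_\theta]|>1/\sqrt n$ for some $0\le i\le m$. The list is determined by $\pi$, and has at most $M=(m+1)nK$ entries. For an unlisted $\theta$, all the differences in (9) are at most $3/\sqrt n$.

**Conclusion.** Under $\mathcal D_0$, the prediction of $\pi$ is conditionally independent of $Y$ given $C$. So $(\mathbb E_0f_i)_{i=0}^m$ is the loss vector of a blind predictor for $P$. By the choice of $P$, either $\mathbb E_0f_0>u_0$ or $\max_i\mathbb E_0f_i>\alpha$. Thus $\pi$ satisfies the alternative in the theorem under every unlisted $\mathcal D_\theta$.

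Apply Lemma 6 to the list of the learner's output, with $T=(1+\varepsilon)(n\kappa+1)$. The first term of its bound is $1/(1+\varepsilon)\le1-\varepsilon/2$. By (2), the second is at most $e^3\varepsilon/81\le\varepsilon/4$. So a uniform $\theta$ is unlisted with probability at least $\varepsilon/4$, and the same holds for some fixed $\theta$. ∎

**Proof of Proposition 1.** Put $r=\frac18\sqrt{\ln N/n}$, so that $r\le1/8$. Let $\mathcal D_0$ be uniform on $\mathcal X=\{\pm1\}^N$, and let $\mathcal D_\theta$ have density $1+rx_\theta$. Then $\mathrm{KL}(\mathcal D_\theta\|\mathcal D_0)\le r^2$.

Take $\mathcal A=[0,1]$. The constraint losses are $ax_j$ for $j\in[N]$, and $1-r-a$. Under $\mathcal D_\theta$, the model $h_\theta(x)=(1-r)/(1+rx_\theta)$ makes every constraint value zero.

Given $\pi$, let $g(x)=1-\mathbb E_{a\sim\pi(x)}a\in[0,1]$. Suppose that $\pi$ has violation at most $r/4$ under $\mathcal D_\theta$. The last constraint gives $\mathbb E_\theta g\le5r/4$, so $\mathbb E_0g\le5r/(4(1-r))\le1/4$. Constraint $\theta$ gives $\mathbb E_\theta[gx_\theta]\ge3r/4$. Hence

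$$\mathbb E_0[gx_\theta]=\mathbb E_\theta[gx_\theta]-r\,\mathbb E_0g\ge r/2.$$

By Bessel's inequality, at most $4/r^2$ indices have this property. Apply Lemma 6 with $T=\frac14\ln N$, and use $n\le\sqrt N$. The probability of violation at most $r/4$, averaged over $\theta$, is at most

$$\frac1{16}+\frac4{\ln N}+\frac{256}{N^{1/4}\ln N}.$$

This is below $1/2$ for large $n$. ∎
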